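# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR A SMOOTHING NEWTON METHOD FOR $P_0$-NCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Hao stated that, for a nonlinear complementarity problem with a continuously differentiable $P_0$-function, their smoothing Newton method generates a bounded sequence whose accumulation points are solutions. We show that the boundedness assertion is false, even for a solvable linear problem, and give a short proof of a corrected theorem. Under the original hypotheses, the smoothed residual tends to zero and every accumulation point is a solution. If the solution set is also nonempty and bounded, the sequence is bounded. Neither of these two conditions can be omitted. The proof rests on one elementary inequality and uses no $P_0$-matrix theory, degree theory or mountain pass theorem.

AMS Mathematics Subject Classification: 65K05, 90C33.

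*Key words and phrases*: Nonlinear complementarity problem, Smoothing Newton method, $P_0$-function, Global convergence.

## 1. Introduction

Let $F:\Re^n\to\Re^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a point of the set

$$S:=\{x\in\Re^n:\ x\ge0,\ F(x)\ge0,\ x^TF(x)=0\}. \tag{1}$$

Smoothing Newton methods in the style of Qi, Sun and Zhou [1] replace these conditions by equations that are smooth when a parameter $\mu$ is positive, and treat $\mu$ as an additional unknown. Zhu and Hao [2] built such a method on the functions

$$\phi_\theta(\mu,a,b):=(1+\mu)(a+b)-\sqrt{\theta(1-\mu)^2(a-b)^2+(1-\theta)\big[(a+\mu b)^2+(b+\mu a)^2\big]+2\mu^2}, \tag{2}$$

where $\theta\in[0,1]$. The cases $\theta=0$ and $\theta=1$ come from [3] and [4]. Their main result [2, Theorem 4.4] makes two assertions for every continuously differentiable $P_0$-function $F$:

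**(A)** every accumulation point of the iterates is a solution;

**(B)** the iterates are bounded.

**This theorem cannot be proved as stated, because (B) is false.** Together, (A) and (B) would give $S\ne\emptyset$, which fails for $F\equiv-1$. The argument in [2] applies coercivity for a fixed $\mu>0$ to a sequence along which $\mu_k\to0$.

For related methods, the usual hypothesis for boundedness is that $S$ is nonempty and bounded. The closest result is that of Sun [5], who proved (A), and (B) under this hypothesis, for a regularization Newton method. See also [3, 6, 7]. The proofs of such boundedness results that we know rely either on the mountain pass theorem, following Facchinei and Kanzow [8], or on degree theory for limits of injective maps, as in Gowda and Tawhid [9] and Ravindran and Gowda [10].

For the unchanged algorithm of [2], with any $\theta\in[0,1]$, any admissible parameters and any continuously differentiable $P_0$-function, we prove the following.

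(a) The smoothed residual tends to zero, whether or not the iterates are bounded. In particular, (A) holds with no further assumption.

(b) If $S$ is nonempty and bounded, then (B) holds.

We also show that (B) fails whenever $S$ is empty, and that it can fail when $S$ is nonempty and unbounded.

The form of (a) and (b) is thus familiar, and the contribution is a simpler proof. A single inequality, (6) below, gives injectivity, nonsingularity of the Jacobian and coercivity. It replaces the derivative formulas, the two quoted results on $P_0$-matrices and the case analyses of Lemmas 4.1–4.3 in [2]. Statement (b) then follows by minimizing a smooth function over a ball, in place of a mountain pass or degree argument. Only multivariable calculus and compactness are used.

Section 2 establishes the inequality and its consequences. Section 3 recalls the algorithm and shows that it is well defined. Section 4 proves the convergence theorem, and Section 5 gives the counterexamples. Throughout, $\|\cdot\|$ is the Euclidean norm, $\Re_{++}=(0,\infty)$, and $\theta\in[0,1]$ is fixed.

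## 2. Preliminaries

**Definition 2.1.** A map $F:\Re^n\to\Re^n$ is a *$P_0$-function* if, whenever $x\neq y$, some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

The function $\phi_\theta$ is continuous on $\Re^3$. It is continuously differentiable where $\mu>0$, since the radicand in (2) is then positive. Put
$$c(\mu):=\tfrac12\min\{1,\mu\}.$$
Part (ii) of the next lemma uses a weak form of Tseng's comparison [11] between the Fischer–Burmeister and minimum functions.

**Lemma 2.2.** *(i) $\phi_\theta(0,a,b)=0$ if and only if $a\ge0$, $b\ge0$ and $ab=0$.*

*(ii) If $\mu>0$, $a'\ge a$ and $b'\ge b$, then*
$$\phi_\theta(\mu,a',b')-\phi_\theta(\mu,a,b)\ge c(\mu)(a'-a). \tag{3}$$

*Proof.* (i) The equation says that $a+b\ge0$ and $(a+b)^2=a^2+b^2-2\theta ab$. This is equivalent to $a+b\ge0$ and $ab=0$.

(ii) With $u=a+\mu b$ and $v=b+\mu a$, formula (2) reads
$$\phi_\theta(\mu,a,b)=u+v-\big\|\big(\sqrt\theta\,(u-v),\ \sqrt{1-\theta}\,u,\ \sqrt{1-\theta}\,v,\ \sqrt2\,\mu\big)\big\|.$$
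Passing from $(a,b)$ to $(a',b')$ increases $u$ by some $s\ge a'-a$ and $v$ by some $t\ge\mu(a'-a)$. By the triangle inequality, the norm increases by at most
$$\sqrt{s^2+t^2-2\theta st}\le\sqrt{s^2+t^2}\le\max\{s,t\}+\tfrac12\min\{s,t\}.$$
Hence $\phi_\theta$ increases by at least $\frac12\min\{s,t\}\ge c(\mu)(a'-a)$. □

For $z=(\mu,x)\in\Re\times\Re^n$, set
$$\Phi(\mu,x):=\big(\phi_\theta(\mu,x_i,F_i(x))\big)_{i=1}^n,\qquad H(z):=\begin{pmatrix}e^\mu-1\\ \Phi(\mu,x)\end{pmatrix},\qquad h(z):=\|H(z)\|^2. \tag{4}$$
These maps are continuous everywhere and continuously differentiable where $\mu>0$. By Lemma 2.2(i),
$$\Phi(0,x)=0\iff x\in S. \tag{5}$$
Thus $H(z)=0$ exactly when $\mu=0$ and $x\in S$. We write $\Phi_x$ for the Jacobian of $\Phi$ with respect to $x$. For a nonzero $p\in\Re^n$, let
$$\nu(p):=\min\{|p_i|:\ p_i\ne0\}>0.$$

Two ideas in the next proof are known. The use of the $P_0$ index to obtain injectivity appears, for example, in [12, Lemma 3.1]. The comparison sequence in part (iii) appears in [8] and [2].

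**Lemma 2.3.** *Let $F$ be a continuously differentiable $P_0$-function. For $\mu>0$ and $x\ne y$,*
$$\|\Phi(\mu,x)-\Phi(\mu,y)\|\ge c(\mu)\,\nu(x-y). \tag{6}$$
*Consequently:*

*(i) $\Phi(\mu,\cdot)$ is injective for every $\mu>0$.*

*(ii) $\Phi_x(z)$ and $H'(z)$ are nonsingular for every $z\in\Re_{++}\times\Re^n$.*

*(iii) If $\{\mu_k\}$ lies in a compact subset of $\Re_{++}$ and $\{\Phi(\mu_k,x^k)\}$ is bounded, then $\{x^k\}$ is bounded.*

*Proof.* Take $i$ as in Definition 2.1. After exchanging $x$ and $y$ if necessary, $x_i>y_i$ and $F_i(x)\ge F_i(y)$. By (3),
$$\Phi_i(\mu,x)-\Phi_i(\mu,y)\ge c(\mu)(x_i-y_i).$$
This proves (6), and (i) follows.

(ii) For $p\ne0$, apply (6) to $x+tp$ and $x$, divide by $t>0$ and let $t\downarrow0$. This gives $\|\Phi_x(z)p\|\ge c(\mu)\nu(p)>0$, so $\Phi_x(z)$ is nonsingular. The matrix $H'(z)$ is block triangular with diagonal blocks $e^\mu$ and $\Phi_x(z)$, so it is nonsingular too.

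(iii) Suppose that $\{x^k\}$ is unbounded. Pass to a subsequence along which $|x_i^k|\to\infty$ for all $i$ in a nonempty set $J$, while the other coordinates stay bounded. Let $y^k$ be $x^k$ with the coordinates in $J$ replaced by zero. Then $\{y^k\}$ is bounded, and by continuity so is $\{\Phi(\mu_k,y^k)\}$. At $(\mu_k,x^k,y^k)$, the left side of (6) is therefore bounded. The right side tends to infinity, because $\inf_k c(\mu_k)>0$ and $\nu(x^k-y^k)\to\infty$. This is a contradiction. □

## 3. Algorithm

The following is the method of [2], with the abbreviations $\kappa$ and $d(z)$ added.

**Algorithm 3.1.**

**S0** Fix $\delta\in(0,1)$, $\sigma\in(0,\frac12)$, $\bar\mu>0$ and $\gamma\in(0,1)$ with $\kappa:=1-2\gamma\bar\mu>0$. Put $\bar z:=(\bar\mu,0)$ and $\beta(z):=\gamma\min\{1,h(z)\}$. Start from $z^0:=(\bar\mu,x^0)$, with any $x^0\in\Re^n$, and $k:=0$.

**S1** Stop if $H(z^k)=0$.

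**S2** Compute $(\Delta\mu_k,\Delta x^k):=d(z^k)$, where $d(z)$ solves
$$H(z)+H'(z)d(z)=e^\mu\beta(z)\bar z. \tag{7}$$

**S3** Let $m_k$ be the least integer $m\ge0$ for which
$$h(z+\delta^md(z))\le(1-2\sigma\kappa\delta^m)\,h(z) \tag{8}$$
holds at $z=z^k$. Put $\lambda_k:=\delta^{m_k}$.

**S4** Put $z^{k+1}:=z^k+\lambda_kd(z^k)$, increase $k$ by one and return to S1.

The next lemma shows both that the line search ends and that its steps are locally bounded away from zero.

**Lemma 3.2.** *Let $F$ be a continuously differentiable $P_0$-function and $\hat z\in\Re_{++}\times\Re^n$. There is an integer $m\ge0$ such that (8) holds for all $z$ near $\hat z$.*

*Proof.* By Lemma 2.3(ii), $d$ is defined and continuous on $\Re_{++}\times\Re^n$. On this set $0<e^\mu-1\le\sqrt h$, so $e^\mu(e^\mu-1)\le\sqrt h+h$. Also $\beta\le\gamma\sqrt h$ and $\beta\le\gamma$. Hence (7) gives
$$h'd=2H^TH'd=-2h+2\bar\mu\beta e^\mu(e^\mu-1)\le-2h+4\gamma\bar\mu h=-2\kappa h<-2\sigma\kappa h.$$
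Thus (8) holds strictly at $\hat z$ for some large $m$. For this $m$, both sides of (8) are continuous in $z$, so the inequality persists near $\hat z$. □

The descent estimate above and the invariant (9) below follow [1, 2].

**Theorem 3.3.** *Let $F$ be a continuously differentiable $P_0$-function. Then Algorithm 3.1 produces an infinite sequence $z^k=(\mu_k,x^k)$, the values $h(z^k)$ decrease, and*
$$\mu_k\ge\bar\mu\beta(z^k)>0\quad\text{for all }k. \tag{9}$$

*Proof.* Since $\mu_0=\bar\mu$ and $0<\beta(z^0)<1$, (9) holds for $k=0$. Assume it holds for $k$. Then $H(z^k)\ne0$, and Lemmas 2.3(ii) and 3.2 show that $z^{k+1}$ is defined and $h(z^{k+1})<h(z^k)$. The first row of (7) gives
$$\Delta\mu_k=\bar\mu\beta(z^k)-(1-e^{-\mu_k})\ge\bar\mu\beta(z^k)-\mu_k.$$
Therefore
$$\mu_{k+1}\ge(1-\lambda_k)\mu_k+\lambda_k\bar\mu\beta(z^k)\ge\bar\mu\beta(z^k)>0.$$
It follows that $h(z^{k+1})>0$, so $0<\beta(z^{k+1})\le\beta(z^k)$. This yields (9) for $k+1$. □

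## 4. Convergence of Algorithm 3.1

We now prove the corrected form of [2, Theorem 4.4].

**Theorem 4.1.** *Let $F$ be a continuously differentiable $P_0$-function, and let $\{z^k=(\mu_k,x^k)\}$ be generated by Algorithm 3.1.*

*(i) $H(z^k)\to0$. In particular, $\mu_k\to0$, and every accumulation point $z^*=(\mu_*,x^*)$ satisfies $H(z^*)=0$, that is, $\mu_*=0$ and $x^*\in S$.*

*(ii) If $S$ is nonempty and bounded, then $\{z^k\}$ is bounded.*

*Proof.* (i) The values $h(z^k)$ decrease to a limit $h_*\ge0$. Suppose that $h_*>0$. By (9) and (4),
$$0<\gamma\bar\mu\min\{1,h_*\}\le\mu_k\le e^{\mu_k}-1\le\sqrt{h(z^0)},\qquad\|\Phi(z^k)\|\le\sqrt{h(z^0)}.$$
By Lemma 2.3(iii), $\{z^k\}$ has an accumulation point $\hat z\in\Re_{++}\times\Re^n$. Let $m$ be given by Lemma 3.2 at $\hat z$. For infinitely many $k$ we have $m_k\le m$, and hence
$$h(z^{k+1})\le(1-2\sigma\kappa\delta^m)\,h(z^k).$$
In the limit, $h_*\le(1-2\sigma\kappa\delta^m)h_*<h_*$, which is impossible. So $h_*=0$. The remaining claims follow from (4), (5) and the continuity of $H$.

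(ii) Let $B$ be a closed ball containing $S$ in its interior. We show that $x^k\in B$ for all large $k$. Put
$$g_k(x):=\|\Phi(\mu_k,x)-\Phi(\mu_k,x^k)\|^2,\qquad g(x):=\|\Phi(0,x)\|^2.$$
By (i) and the uniform continuity of $\Phi$ on $[0,1]\times B$, we have $g_k\to g$ uniformly on $B$. By (5), $g$ vanishes at an interior point of $B$ and has a positive minimum on the boundary of $B$. Hence, for all large $k$, the minimum of $g_k$ over $B$ is attained at an interior point $y^k$. There
$$0=\nabla g_k(y^k)=2\,\Phi_x(\mu_k,y^k)^T\big[\Phi(\mu_k,y^k)-\Phi(\mu_k,x^k)\big].$$
Lemma 2.3(ii) gives $\Phi(\mu_k,y^k)=\Phi(\mu_k,x^k)$, and Lemma 2.3(i) gives $x^k=y^k\in B$. Since also $\mu_k\to0$, the sequence $\{z^k\}$ is bounded. □

**Remark 4.2.** Finding a preimage near $S$ and identifying it by injectivity is the idea behind the degree arguments of [9, 10]. Here the approximating maps have nonsingular Jacobians, so the preimage can be found by minimization over a ball. That device is borrowed from a classical proof of the inverse function theorem [13, Theorem 2-11].

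## 5. Counterexamples

The two examples below disprove (B). They also show that neither "nonempty" nor "bounded" can be deleted from Theorem 4.1(ii). Both hold for every $\theta\in[0,1]$ and every choice of parameters in S0.

**Example 5.1. An empty solution set.** Let $F$ be any continuously differentiable $P_0$-function with $S=\emptyset$, for instance $n=1$ and $F\equiv-1$. By Theorem 4.1(i), $\{x^k\}$ has no accumulation point. Hence $\|x^k\|\to\infty$ from every starting point.

**Example 5.2. A nonempty, unbounded solution set.** This example is modelled on a two-variable example in [8], in which the path of regularized solutions diverges. We add a third variable so that symmetry controls the Newton iterates. Let
$$F(x)=(x_2-x_3-1,\ 0,\ 0)^T,\qquad x\in\Re^3.$$
To check Definition 2.1, let $x\ne y$. If $x_i\ne y_i$ for some $i\in\{2,3\}$, use that index. Otherwise $x_1\ne y_1$ and $F_1(x)=F_1(y)$, so $i=1$ works. The set $S$ contains $(0,1+t,t)^T$ for every $t\ge0$.

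Start from any $x^0$ with $x_2^0=x_3^0$, such as $x^0=0$. With $\psi(\mu,t):=\phi_\theta(\mu,t,0)$, the last two rows of (7) are
$$\psi(\mu_k,x_i^k)+\psi_\mu(\mu_k,x_i^k)\,\Delta\mu_k+\psi_t(\mu_k,x_i^k)\,\Delta x_i^k=0,\qquad i=2,3.$$
By (3), $\psi_t(\mu_k,x_i^k)\ge c(\mu_k)>0$. Thus $x_2^k=x_3^k$ implies $\Delta x_2^k=\Delta x_3^k$. By induction, $x_2^k=x_3^k$ and $F_1(x^k)=-1$ for all $k$.

An accumulation point $x^*$ of $\{x^k\}$ would satisfy $F_1(x^*)=-1$, and it would also belong to $S$ by Theorem 4.1(i). No such point exists. Therefore $\|x^k\|\to\infty$, although the problem is solvable.
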